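\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CURL}{\mathbf{curl}\,}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title[Two-sided bounds for multigrid in $H(\mathbf{curl})$]{Two-sided bounds for multigrid methods with nonoverlapping domain decomposition smoothers for 3$D$ $H(\mathbf{curl})$ problems with a discontinuous curl coefficient}
\author{Claude}
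\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study V--cycle multigrid methods for $\CURL(\alpha\,\CURL\bu)+\bu=\bm f$, discretized by lowest order hexahedral N\'ed\'elec elements on uniformly refined tensor product grids. The domain is any finite union of grid cells, and $\alpha$ is any positive function that is constant on each cell. Every interior face and edge of the initial mesh is assumed to have an interior vertex, as is always the case after one refinement. For a fixed number of smoothing steps, we prove that one minus the contraction number on level $k$ is comparable to $1/\Lambda_k$. The explicit number $\Lambda_k\in[1,k^2]$ detects only checkerboard patterns around edges, and the constants do not depend on the domain or on $\alpha$. We also prove algebraic decay in the number of smoothing steps, with a constant that depends on the coarsest problem. The smoothers are Oh's vertex-based smoother, with patches added at Fichera corners, and a corrected form of Oh's edge-based smoother. We show that the original edge-based method does not converge uniformly, even for a constant coefficient on a cube.
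\end{abstract}

\maketitle

\section{Introduction}
We are concerned with the boundary value problem
\begin{equation}\label{eq:model}
\CURL(\alpha\,\CURL\bu)+\bu=\bm f\ \text{ in }\Omega,\qquad \bm n\times\bu=0\ \text{ on }\partial\Omega .
\end{equation}
To describe the data, fix a tensor product grid of $\mathbb R^3$ with spacings in $[\gamma h_0,h_0]$, and call its closed boxes \emph{cells}. The set $\Omega$ is the interior of the union of a finite set $\cT_0$ of cells. It need not be convex, simply connected or Lipschitz. On each $T\in\cT_0$ the coefficient $\alpha$ is a constant $\alpha_T>0$, and $\bm f\in(L^2(\Omega))^3$.

Let $H_0(\mathbf{curl};\Omega)$ be the space of fields whose extension by zero lies in $H(\mathbf{curl};\mathbb R^3)$. The weak solution of \eqref{eq:model} belongs to this space and satisfies $a(\bu,\bv)=(\bm f,\bv)$ for all $\bv$ in it, where
\[
a(\bw,\bv)=\sum_{T\in\cT_0}a_T(\bw,\bv),\qquad
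a_T(\bw,\bv)=\alpha_T(\CURL\bw,\CURL\bv)_T+(\bw,\bv)_T .
\]
We write $\|\bv\|_a^2=a(\bv,\bv)$, also for fields that are only defined cell by cell. Problem \eqref{eq:model} arises in implicit time stepping for Maxwell's equations. There $\alpha$ is inversely proportional to the permeability and may jump by orders of magnitude.

The basic multigrid methods in $H(\mathbf{curl})$ use the hybrid smoother of Hiptmair \cite{Hip} or the overlapping smoothers of Arnold, Falk and Winther \cite{AFW}. Following the work \cite{BO} on $H(\mathrm{div})$, Oh \cite{Oh} introduced an edge-based and a vertex-based smoother built by substructuring. Let $E_k$ be the error operator of the V--cycle on level $k$ with $m$ smoothing steps. The main theorem of \cite{Oh} asserts that $\|E_k\|_a\le C/(C+2m)$ when $\Omega$ is a box and $\alpha$ is constant. Nonconvex domains and jumps are left open there, and are explored numerically in \cite{OhNum}.

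For the hybrid smoother on tetrahedral meshes, Hiptmair and Zheng \cite{HZ} proved uniform convergence on Lipschitz polyhedra, but their estimates are not robust in the coefficients. For the auxiliary space preconditioner of \cite{HX}, Hu \cite{Hu} obtained bounds that are independent of the jumps and polylogarithmic in the mesh size. These allow a second discontinuous coefficient. They require assumptions on the distribution of the coefficients, and they hold on a subspace when certain vertex contacts occur. For scalar problems, robustness is known for quasi-monotone coefficients \cite{DSW}. Without that condition, the worst case for the BPX preconditioner is quadratic in the number of levels in two dimensions and exponential in three \cite{Osw}.

In this paper we determine the convergence rate of the V--cycle, up to constants, for every $\Omega$ and $\alpha$ as above. Call the cells outside $\cT_0$ \emph{exterior}, and put $\alpha_T=\infty$ on them. Let $\alpha_{TT'}=\min\{\alpha_T,\alpha_{T'}\}$. Two cells $T,T'$, not both exterior, form a \emph{diagonal pair} if $T\cap T'$ is an edge. For such a pair, let $\alpha^c_{TT'}$ be the larger coefficient of the other two cells around that edge, and let $\ell_{TT'}$ be the number of $j\in\{0,\dots,k-1\}$ with $4^{-j}h_0^2\le\alpha_{TT'}$. Define
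\begin{equation}\label{eq:Lambda}
\Lambda_k=\max\Big\{1,\ \max_{\text{diagonal pairs}}\min\Big\{\frac{\alpha_{TT'}}{\alpha^c_{TT'}},\ \ell_{TT'}^2\Big\}\Big\}.
\end{equation}
For the two smoothers of Section~\ref{sec:smoothers}, and under the mild condition \eqref{eq:G} on $\cT_0$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\begin{equation}\label{eq:twosided}
\frac{c}{\Lambda_k}\le1-\|E_k\|_a\le\frac{Cm}{\Lambda_k}\qquad\forall\,k,m\ge1 .
\end{equation}
The constants depend only on $\gamma$ and the damping factor. Thus the convergence is uniform in the level, the domain and the jumps whenever no edge carries a checkerboard pattern, that is, whenever $\alpha_{TT'}\le\alpha^c_{TT'}$ for all diagonal pairs. This includes constant coefficients on all our domains. Unlike quasi-monotonicity, it imposes no condition at vertices. For arbitrary jumps, $O(k^2)$ cycles reduce the error by a fixed factor, and for fixed $m$ the order $k^2$ is attained. The choice of smoother matters here: \eqref{eq:twosided} fails for the additive hybrid smoother (Remark~\ref{rem:hybrid}).

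We also prove
\[
\|E_k\|_a\le C\Lambda_k^3\,(\Theta/m)^{c/\sqrt{\Lambda_k}},
\]
where $\Theta\le1+h_0^{-2}\max_\Omega\alpha$ is a constant of the coarsest problem. This is an $H(\mathbf{curl})$ analogue of Brenner's estimate \cite{Bre} for scalar problems without full regularity. We obtain the decay $1/m$ only in the setting of \cite{Oh}.

On a box our vertex-based smoother is exactly that of \cite{Oh}. The edge-based smoother has to be changed, because the edge-based half of the main theorem of \cite{Oh} is false: Theorem~\ref{thm:edge} shows that its contraction number tends to one exponentially fast in $k$. One additional block of dimension at most six at each coarse vertex repairs the method.

The main step of the analysis is to take the Ritz projections of a field separately on each cell, where convexity is available, and then to glue them together. The gluing preserves the splitting of their errors into a gradient and a small remainder.

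The paper has the following structure. Section~\ref{sec:fem} describes the discretization and Section~\ref{sec:mg} the algorithms. Upper bounds for the contraction number are proved in Section~\ref{sec:analysis} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:end} contains concluding remarks.

\section{Finite element discretization}\label{sec:fem}
The grid of level $j\ge0$ is obtained by cutting each cell into $8^j$ equal closed boxes. Those contained in $\overline\Omega$ are the elements of the mesh $\cT_j$, and $h_j=2^{-j}h_0$. A vertex, edge or face is \emph{interior} if no exterior cell contains it.

On an element, the $i$th component of a lowest order N\'ed\'elec field is constant in $x_i$ and bilinear in the other two variables \cite{Monk}. The degrees of freedom are $\lambda_e(\bv)=|e|^{-1}\int_e\bv\cdot\bm t_e\,ds$, and $\phi_e$ is the basis function of the edge $e$. The continuous, piecewise trilinear hat function of a vertex $x$ is $\psi_x$. We put
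\[
N_j=\operatorname{span}\{\phi_e\},\qquad W_j=\operatorname{span}\{\psi_x\},
\]
where $e$ and $x$ run over the interior edges and vertices of level $j$. These functions vanish outside $\overline\Omega$, and $\nabla W_j\subset N_j$. The corresponding spaces on a cell $T$, without boundary conditions, are $N_j(T)$ and $W_j(T)$. The discrete problem is $A_k\bu_k=f_k$, where $\langle A_k\bw,\bv\rangle=a(\bw,\bv)$ and $\langle f_k,\bv\rangle=(\bm f,\bv)$ for $\bv,\bw\in N_k$.

Let $\Pi_j$ be the interpolation that preserves the $\lambda_e$, or the vertex values, of level $j$. We apply it only to finite element functions. It satisfies $\Pi_j\nabla=\nabla\Pi_j$ and $\Pi_{j-1}\Pi_j=\Pi_{j-1}$.

We write $\|\cdot\|_D$ for the $L^2(D)$ norm and omit $D=\Omega$. Inverse inequalities and the equivalences
\[
\|\bv\|_K^2\simeq h_j^3\sum_{e\subset K}\lambda_e(\bv)^2,\qquad
\|q\|_K^2\simeq h_j^3\sum_{x\in K}q(x)^2\qquad(K\in\cT_j)
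\]
for functions of level $j$ are used without comment. Unless stated otherwise, the positive constants $C$ and $c$ depend only on $\gamma$ and on the damping factor $\eta$ below.

\section{Multigrid algorithms}\label{sec:mg}
\subsection{Triangulations and grid transfer operators}
We assume throughout that
\begin{equation}\label{eq:G}
\text{each interior face and each interior edge of $\cT_0$ has an interior vertex.}
\end{equation}
A condition of this kind is implicit in \cite{Oh}, since the local spaces of a smoother must span $N_1$. The meshes $\cT_j$ with $j\ge1$ have this property automatically. Indeed, a face or edge of $\cT_j$ contains the center of the smallest edge, face or element of $\cT_{j-1}$ in which it lies.

Let $\cV_j$ be the set of vertices that belong to at least seven elements of $\cT_j$. It consists of the interior vertices and the Fichera corners of $\Omega$, and $\cV_0\subset\cV_j$. The grid transfers are the inclusion $N_{j-1}\subset N_j$ and its transpose $I_j^{j-1}$. We denote the $a$-orthogonal projection onto a subspace $X$ by $P_X$, and put $P_j=P_{N_j}$ and $P_{-1}=0$.

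\subsection{Smoothers}\label{sec:smoothers}
Let $j\ge1$. For $K\in\cT_{j-1}$, the interior space $N_j^K$ consists of the fields in $N_j$ supported in $K$. For a vertex, edge or face $D$ of $\cT_{j-1}$, let $\omega_D$ be the union of the elements of $\cT_{j-1}$ containing $D$. Let $N_j^D$ consist of the fields in $N_j$ that are supported in $\omega_D$ and $a$-orthogonal to all interior spaces. Then
\begin{equation}\label{eq:patch}
\{\bv\in N_j:\operatorname{supp}\bv\subset\omega_D\}=N_j^D\oplus\bigoplus_{K\subset\omega_D}N_j^K ,
\end{equation}
and the sum is $a$-orthogonal. For $j\ge0$ and a vertex $V$ of $\cT_j$, let $Z_j^V$ be the span of the $\phi_e$ over the interior edges of level $j$ that end at $V$. Its dimension is at most six.

A family $\cX_j$ of local spaces defines a smoother $M_j^{-1}:N_j'\to N_j$ and its error operator by
\[
M_j^{-1}A_j=\eta\sum_{X\in\cX_j}P_X,\qquad R_j=I-M_j^{-1}A_j .
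\]

\subsubsection{Edge-based smoothers}
Here $\cX_j$ consists of the interior spaces, the $N_j^E$ for interior edges $E$ of $\cT_{j-1}$, and the $Z_j^V$ for $V\in\cV_{j-1}$. We take $0<\eta\le1/13$. The smoother of \cite{Oh} omits the $Z_j^V$ and has $\eta\le1/12$; it will appear only in Section~\ref{sec:lower}.

\subsubsection{Vertex-based smoothers}
Here $\cX_j$ consists of the interior spaces and the $N_j^V$ for $V\in\cV_{j-1}$. We take $0<\eta\le1/8$.

In all cases $0\le R_j\le I$ with respect to $a$. To see this, note that $\sum_KP_{N_j^K}$ is a projection whose range is orthogonal to every $N_j^D$. An element lies in at most twelve edge patches and eight vertex patches, and the spaces $Z_j^V$, $V\in\cV_{j-1}$, are mutually orthogonal.

\subsection{V--cycle multigrid algorithm}
The approximation $MG(k,g,\bz,m)$ to $A_k^{-1}g$ with initial guess $\bz$ is exact for $k=0$. For $k\ge1$ it is computed in three steps.
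\begin{enumerate}
\item Repeat $\bz\leftarrow\bz+M_k^{-1}(g-A_k\bz)$ a total of $m$ times.
\item Set $\bz\leftarrow\bz+MG(k-1,I_k^{k-1}(g-A_k\bz),0,m)$.
\item Repeat step (1) and return $\bz$.
\end{enumerate}
Apart from the solve on level $0$, one cycle takes $O(m\dim N_k)$ operations.

\section{Convergence analysis}\label{sec:analysis}
For $j\ge0$ we define a Hilbert norm on $N_j$ by
\begin{equation}\label{eq:norm}
|\bv|_j^2=\inf\Big\{h_j^{-2}\|(\alpha+h_j^2)^{1/2}\br\|^2+h_j^{-2}\|q\|^2+\sum_{V\in\cV_0}\|\bxi_V\|_a^2\Big\}.
\end{equation}
The infimum is over all splittings $\bv=\br+\nabla q+\sum_{V\in\cV_0}\bxi_V$ with $\br\in N_j$, $q\in W_j$ and $\bxi_V\in Z_j^V$. An inverse inequality gives $\|\bv\|_a\le C|\bv|_j$.

\subsection{Stability estimates}
The first lemma lets us treat both smoothers at once.

\begin{lem}\label{lem:smoother}
For $j\ge1$ the local spaces span $N_j$, and $\langle M_j\bv,\bv\rangle\le C|\bv|_j^2$ for all $\bv\in N_j$.
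\end{lem}
\begin{proof}
Take a splitting as in \eqref{eq:norm}, and expand $\br$ and $q$ in their bases. The energies of the terms $\lambda_e(\br)\phi_e$, $q(x)\nabla\psi_x$ and $\bxi_V$ add up to at most $C$ times the expression in braces.

Let $D$ be the smallest vertex, edge, face or element of $\cT_{j-1}$ containing $e$ or $x$. If $D$ is an element, the term lies in an interior space. Otherwise $D$ is interior, and the term is supported in $\omega_D$. By \eqref{eq:G}, $\omega_D$ lies in the patch of an interior vertex. If $D$ is a face or an edge, then $\omega_D$ also lies in the patch of an interior edge. If $D$ is a vertex, then $\nabla\psi_D\in Z_j^D$. Finally, $\bxi_V$ belongs to $Z_j^V$ and is supported in $\omega_V$.

By \eqref{eq:patch}, each term is therefore an orthogonal sum of members of nearby local spaces, for either smoother. Each local space receives a bounded number of contributions. The lemma follows from the additive Schwarz formula \cite[Chapter 7]{BS}
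\[
\langle M_j\bv,\bv\rangle=\eta^{-1}\min\Big\{\sum_{X\in\cX_j}\|\bv_X\|_a^2:\ \bv=\sum_X\bv_X,\ \bv_X\in X\Big\}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:twolevel}
For $j\ge1$ and $\bv\in N_j$,
\[
|\bv|_j\le C\big(\|\bv\|_a+|\Pi_{j-1}\bv|_{j-1}\big).
\]
In particular, $|\bv|_j\le C_1|\bv|_{j-1}$ on $N_{j-1}$ for a constant $C_1\ge2$.
\end{lem}
\begin{proof}
Let $\bw=\bv-\Pi_{j-1}\bv$. For a vertex $x$ of $\cT_j$, let $D$ be the smallest vertex, edge, face or element of $\cT_{j-1}$ containing it. Fix a path of at most three edges of level $j$ in $D$ from a vertex of $D$ to $x$, and let $q(x)$ be the line integral of $\bw$ along it. This defines $q\in W_j$, since $D\subset\partial\Omega$ when $x\in\partial\Omega$. Put $\br=\bw-\nabla q$.

On $K\in\cT_{j-1}$, both $q$ and $\br$ depend linearly on $\bv|_K$ alone. If $\CURL\bv=0$ on $K$, then $\bv=\nabla p$ there, so $q=p-\Pi_{j-1}p$ and $\br=0$. Finite dimensionality and scaling give
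\[
\|q\|_K\le Ch_j\|\bv\|_K,\qquad \|\br\|_K\le C\min\{\|\bv\|_K,\,h_j\|\CURL\bv\|_K\}.
\]
Since $\alpha$ is constant on $K$, it follows that
\begin{equation}\label{eq:surplus}
|\bv-\Pi_{j-1}\bv|_j\le C\|\bv\|_a .
\end{equation}

It remains to prove $|\cdot|_j\le C|\cdot|_{j-1}$ on $N_{j-1}$. The first two parts of a splitting of level $j-1$ can be used unchanged on level $j$. For $\bxi_V\in Z_{j-1}^V$, put $\bxi_V'(x)=2\bxi_V(2x-V)$. Then $\bxi_V'\in Z_j^V$ and $\Pi_{j-1}\bxi_V'=\bxi_V$. Also $\|\bxi_V'\|_a\le C\|\bxi_V\|_a$, because $\alpha$ is constant on each cell at $V$. Applying \eqref{eq:surplus} to $\sum_V\bxi_V'$ gives $|\sum_V\bxi_V|_j^2\le C\sum_V\|\bxi_V\|_a^2$.
\end{proof}

The next lemma is the discrete Helmholtz decomposition of \cite{AFW} on a single cell. We include a proof for hexahedral elements.

\begin{lem}\label{lem:helm}
Let $T\in\cT_0$ and $j\ge1$, and let $\bw\in N_j(T)$ be $a_T$-orthogonal to $N_{j-1}(T)$. Then $\bw=\br+\nabla q$ with $\br\in N_j(T)$, $q\in W_j(T)$ and
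\[
(\alpha_T+h_j^2)\|\br\|_T^2+\|q\|_T^2\le Ch_j^2\,a_T(\bw,\bw).
\]
\end{lem}
\begin{proof}
Let $\nabla q$ be the $L^2$ projection of $\bw$ onto $\nabla W_j(T)$, with $\int_Tq=0$. Then $\|\br\|_T\le\|\bw\|_T$. As $\nabla q\perp\nabla W_{j-1}(T)$, duality for the Neumann problem on $T$ gives $\|q\|_T\le Ch_j\|\bw\|_T$.

On a uniformly divided interval, let $\pi^0$ be the $L^2$ projection onto the continuous piecewise linear functions, and define $\pi^1F'=(\pi^0F)'$. Both are $L^2$-bounded projections, since $\pi^0$ is $H^1$-stable. Their tensor products are $L^2$-bounded projections $\pi_j$ onto $W_j(T)$, $N_j(T)$ and the Raviart--Thomas space. They commute with $\nabla$ and $\mathbf{curl}$, and $\|\bz-\pi_j\bz\|_T\le Ch_j|\bz|_{H^1(T)}$. Since $T$ is convex, a divergence free field with vanishing normal trace or vanishing tangential trace satisfies $|\bz|_{H^1(T)}\le C\|\CURL\bz\|_T$; see \cite{ABDG}.

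Write $\bw=\bs+\nabla p$ with $\bs\perp\nabla H^1(T)$. Since $\bw=\pi_j\bs+\nabla\pi_jp$, we have $\|\br\|_T\le\|\pi_j\bs\|_T\le C\|\bs\|_T$. Let $\bz$ solve $a_T(\bz,\bv)=(\bs,\bv)_T$ for all $\bv\in H(\mathbf{curl};T)$. Then $\bz\perp\nabla H^1(T)$, the tangential trace of $\CURL\bz$ vanishes, and
\[
\|\bs\|_T^2=\alpha_T^2\|\CURL\CURL\bz\|_T^2+2\alpha_T\|\CURL\bz\|_T^2+\|\bz\|_T^2 .
\]
Hence $\alpha_T|\CURL\bz|_{H^1(T)}^2+|\bz|_{H^1(T)}^2\le C\alpha_T^{-1}\|\bs\|_T^2$, and
\[
\|\bs\|_T^2=a_T(\bz-\pi_{j-1}\bz,\bw)\le Ch_j\alpha_T^{-1/2}\|\bs\|_T\,a_T(\bw,\bw)^{1/2}.\qedhere
\]
\end{proof}

Now fix $\bu\in N_k$. For $T\in\cT_0$, let $P_j^T$ be the $a_T$-orthogonal projection onto $N_j(T)$, with $P_{-1}^T=0$. Put
\[
\bd_i^T=(P_i^T-P_{i-1}^T)\bu,\qquad \epsilon_i^T=a_T(\bd_i^T,\bd_i^T)^{1/2},
\]
so that $\sum_{i=0}^k(\epsilon_i^T)^2=a_T(\bu,\bu)$. For $i\ge1$, split $\bd_i^T=\br_i^T+\nabla q_i^T$ by Lemma~\ref{lem:helm}. Then, on $T$,
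\begin{equation}\label{eq:tails}
\bu=P_j^T\bu+\brho_j^T+\nabla\sigma_j^T,\qquad
\brho_j^T=\sum_{i=j+1}^k\br_i^T,\qquad \sigma_j^T=\sum_{i=j+1}^kq_i^T .
\end{equation}
On exterior cells all these quantities, including $a_T(\bu,\bu)$, are set to zero.

Two distinct cells are \emph{neighbors} if they share a face or an edge. For neighbors $T,T'$ and $\tau>0$, let
\[
\cJ_j(T,T',\tau)=h_j\sum_x|\sigma_j^T(x)-\sigma_j^{T'}(x)|^2+\tau h_j\sum_e|\lambda_e(\brho_j^T)-\lambda_e(\brho_j^{T'})|^2 ,
\]
where $x$ and $e$ run over the vertices and edges of level $j$ in $T\cap T'$. Call a cell \emph{$j$-stiff} if $\alpha_T\ge h_j^2$; exterior cells are always stiff. Let $\cJ_j$ be the sum of $\cJ_j(T,T',\alpha_{TT'})$ over all pairs of $j$-stiff neighbors that are not both exterior. The following lemma is where $\Lambda_k$ enters.

\begin{lem}\label{lem:jump}
We have $\sum_{j=0}^k\cJ_j\le C\Lambda_k\|\bu\|_a^2$.
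\end{lem}
\begin{proof}
Let $T,T'$ be neighbors, $D=T\cap T'$ and $\tau\ge h_j^2$. On $D$ put $\sigma=\sigma_j^T-\sigma_j^{T'}$, and let $\brho$ be the tangential part of $\brho_j^T-\brho_j^{T'}$. The tangential part of $\bu$ is single valued on $D$. By \eqref{eq:tails}, the field $\by=\brho+\nabla_D\sigma$ is therefore the tangential part of $P_j^{T'}\bu-P_j^T\bu$, which is of level $j$. Below, $S$ runs over $\{T,T'\}$.

\emph{Case 1: $D$ is a face.} Let $f\subset D$ be a face of level $j$, rescaled to the unit square, and let $b$ be its polynomial bubble function. Since $\by$ is affine on $f$,
\[
\|\by\|_{L^\infty(f)}^2\le C\int_fb|\by|^2=C\int_f\big(b\by\cdot\brho-\sigma\operatorname{div}(b\by)\big).
\]
Thus $\|\by\|_{L^\infty(f)}\le C(\|\brho\|_f+\|\sigma\|_f)$. From $\nabla\sigma=\by-\brho$ and the embedding $W^{1,3}(f)\subset C(f)$ we obtain
\[
\|\sigma\|_{L^\infty(f)}\le C\big(\|\sigma\|_f+\|\brho\|_{L^3(f)}\big).
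\]
Next, $\operatorname{rot}\brho=\operatorname{rot}\by$ is constant on $f$, and integration by parts against $b$ bounds it by $C\|\brho\|_f$. The function $\max\{0,1-t/\min(s,1-s)\}$ of $(s,t)\in f$ belongs to $W^{1,3/2}(f)$. Its trace is one on the side $t=0$ and zero on the other sides. Green's formula with this function and its rotations, a device used in \cite{ABDG}, gives $|\lambda_e(\brho)|\le C\|\brho\|_{L^3(f)}$ for each side $e$.

In the original variables these estimates read
\[
|\lambda_e(\brho)|\le Ch_j^{-2/3}\|\brho\|_{L^3(f)},\qquad
|\sigma(x)|\le C\big(h_j^{-1}\|\sigma\|_f+h_j^{1/3}\|\brho\|_{L^3(f)}\big).
\]
As $h_j^2\le\tau$, they imply
\[
\cJ_j(T,T',\tau)\le Ch_j^{-1}\|\sigma\|_D^2+C\tau h_j^{-1/3}\sum_{f\subset D}\|\brho\|_{L^3(f)}^2 .
\]
For $i>j$, inverse inequalities and Lemma~\ref{lem:helm} give
\begin{align*}
\|q_i^S\|_D^2&\le Ch_i^{-1}\|q_i^S\|_S^2\le Ch_i(\epsilon_i^S)^2,\\
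\sum_{f\subset D}\|\br_i^S\|_{L^3(f)}^2&\le Ch_i^{-2/3}\|\br_i^S\|_D^2\le Ch_i^{-5/3}\|\br_i^S\|_S^2\le Ch_i^{1/3}\alpha_S^{-1}(\epsilon_i^S)^2 .
\end{align*}
Therefore $\cJ_j(T,T',\tau)^{1/2}\le C\sum_S(1+\tau/\alpha_S)^{1/2}\sum_{i>j}2^{-(i-j)/6}\epsilon_i^S$. By Young's convolution inequality,
\begin{equation}\label{eq:face}
\sum_{j:\,h_j^2\le\tau}\cJ_j(T,T',\tau)\le C\sum_S(1+\tau/\alpha_S)\,a_S(\bu,\bu).
\end{equation}
With $\tau=\alpha_{TT'}$, this bounds the contribution of the pairs that share a face.

\emph{Case 2: $T,T'$ is a diagonal pair.} Let $\tau=\alpha_{TT'}$. Now $\by$ is constant on each edge of level $j$ in $D$. The same bubble argument, with the embedding $H^1(0,1)\subset C[0,1]$, gives
\[
\cJ_j(T,T',\tau)\le C\big(\|\sigma\|_D^2+\tau\|\brho\|_D^2\big).
\]
Functions of level $i$ satisfy $\|\cdot\|_D\le Ch_i^{-1}\|\cdot\|_S$. Lemma~\ref{lem:helm} then yields
\[
\cJ_j(T,T',\tau)\le C\sum_S\Big(\sum_{i=j+1}^k\epsilon_i^S\Big)^2\le C(k-j)\sum_Sa_S(\bu,\bu).
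\]
The sum over the $j$ with $h_j^2\le\tau$ is at most $C\ell_{TT'}^2\sum_Sa_S(\bu,\bu)$.

There is a second bound. Let $T''$ be one of the other two cells around $D$ with $\alpha_{T''}=\alpha^c_{TT'}$. It shares a face with each of $T$ and $T'$, and
\[
\cJ_j(T,T',\tau)\le2\cJ_j(T,T'',\tau)+2\cJ_j(T'',T',\tau).
\]
Estimate \eqref{eq:face} does not require $T''$ to be stiff. It bounds the same sum by $C(1+\alpha_{TT'}/\alpha^c_{TT'})$ times the energy of $\bu$ on $T\cup T'\cup T''$. Take the smaller of the two bounds and sum over all pairs.
\end{proof}

We now glue the local projections. Taking a degree of freedom from the cell with the largest coefficient is the idea of \cite{DSW}. Here the potentials are in addition allowed to have several values at a vertex of $\cT_0$, and the spaces $Z_j^V$ absorb the difference.

\begin{lem}\label{lem:stable}
For every $\bu\in N_k$ there are $\bu_j\in N_j$, $0\le j\le k$, with $\bu_k=\bu$ and the following properties. The field $\bg_j$ defined on each $T\in\cT_0$ by $\bg_j=\bu_j-P_j^T\bu$ vanishes on the elements of level $j$ in $T$ that do not meet $\partial T$, and
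\begin{equation}\label{eq:stable}
\sum_{j=0}^k\|\bg_j\|_a^2+\sum_{j=1}^k|\bu_j-\bu_{j-1}|_j^2\le C\Lambda_k\|\bu\|_a^2 .
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: construction.} Order the cells by the size of $\alpha_T$, breaking ties in a fixed way. For an edge $e$ of any level, let $T(e)$ be the largest cell containing $e$. Define $\hat\brho_j\in N_j$ by $\lambda_e(\hat\brho_j)=\lambda_e(\brho_j^{T(e)})$. This value is zero on boundary edges, since $T(e)$ is then exterior.

Let $x$ be a vertex of level $j$. The $j$-stiff cells containing $x$ fall into connected components under the neighbor relation, which we call the \emph{$j$-clusters at $x$}. Let $\cJ_j(x)$ be the sum of the vertex terms of $\cJ_j$ at $x$. Two cells $T,T'$ in one cluster are joined by at most seven links, so
\begin{equation}\label{eq:cluster}
h_j|\sigma_j^T(x)-\sigma_j^{T'}(x)|^2\le7\cJ_j(x).
\end{equation}
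For a $j$-stiff cell $T$, define $\hat\sigma_j^T\in W_j(T)$ by $\hat\sigma_j^T(x)=\sigma_j^{T^*}(x)$, where $T^*$ is the largest cell in the $j$-cluster of $T$ at $x$. Put
\begin{equation}\label{eq:uj}
\bu_j=\Pi_j\bu-\hat\brho_j-\nabla\hat\sigma_j^T\qquad\text{on each $j$-stiff cell }T .
\end{equation}
Two stiff cells containing an edge $e$ lie in the same cluster at both endpoints of $e$. Hence \eqref{eq:uj} assigns a single value to $\lambda_e(\bu_j)$. It gives $\bu_j=0$ on exterior cells. On the edges that lie in no $j$-stiff cell, put $\lambda_e(\bu_j)=\lambda_e(P_j^{T(e)}\bu)$. This defines $\bu_j\in N_j$, and $\bu_k=\bu$.

\emph{Step 2: the fields $\bg_j$.} On a $j$-stiff $T\in\cT_0$, equations \eqref{eq:tails} and \eqref{eq:uj} give
\[
\bg_j=(\Pi_j\brho_j^T-\hat\brho_j)+\nabla(\Pi_j\sigma_j^T-\hat\sigma_j^T).
\]
Both expressions in parentheses have nonzero degrees of freedom only on $\partial T$. Since $h_j^2\le\alpha_T$,
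\[
a_T(\bg_j,\bg_j)\le C\alpha_Th_j\sum_{e\subset T}|\lambda_e(\brho_j^T)-\lambda_e(\brho_j^{T(e)})|^2+Ch_j\sum_{x\in T}|\sigma_j^T(x)-\hat\sigma_j^T(x)|^2 .
\]
Here $T(e)$ is either $T$ or a stiff neighbor with $\alpha_{T(e)}\ge\alpha_T$. By \eqref{eq:cluster}, the sum over all $j$-stiff cells is at most $C\cJ_j$.

If $T$ is not $j$-stiff, then $\lambda_e(\bg_j|_T)=0$ unless $e\subset\partial T$, and
\[
a_T(\bg_j,\bg_j)\le Ch_j^3\sum_{e\subset\partial T}|\lambda_e(\bu_j)-\lambda_e(P_j^T\bu)|^2 .
\]
The number $\lambda_e(\bu_j)$ equals $\lambda_e(P_j^{T(e)}\bu)$, plus $\lambda_e(\bg_j|_{T(e)})$ if $T(e)$ is a $j$-stiff cell of $\cT_0$. Combining both kinds of cells, we obtain
\[
\|\bg_j\|_a^2\le C\cJ_j+C\sum_{T\in\cT_0}h_j\|P_j^T\bu\|_{\partial T}^2 .
\]
From $P_j^T\bu=\sum_{i\le j}\bd_i^T$ we get $h_j^{1/2}\|P_j^T\bu\|_{\partial T}\le C\sum_{i\le j}2^{-(j-i)/2}\epsilon_i^T$. Young's inequality and Lemma~\ref{lem:jump} now bound the first sum in \eqref{eq:stable}.

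\emph{Step 3: the differences.} Let $j\ge1$, $\bv_j=\bu_j-\bu_{j-1}$ and $\epsilon_j^2=\sum_T(\epsilon_j^T)^2$. On each $T\in\cT_0$,
\begin{equation}\label{eq:vj}
\bv_j=\bd_j^T+\bg_j-\bg_{j-1},
\end{equation}
so $\sum_j\|\bv_j\|_a^2\le C\Lambda_k\|\bu\|_a^2$. By Lemmas~\ref{lem:twolevel} and~\ref{lem:jump}, it suffices to prove
\begin{equation}\label{eq:goal}
|\Pi_{j-1}\bv_j|_{j-1}^2\le C\big(\epsilon_j^2+\cJ_j+\|\bv_j\|^2\big).
\end{equation}
In the rest of the proof, edges, vertices and basis functions are of level $j-1$, and ``stiff'' means $(j-1)$-stiff. A stiff cell $T$ is also $j$-stiff. Thus \eqref{eq:uj} gives $\Pi_{j-1}\bv_j=\br+\nabla p^T$ on $T$, where
\[
\br=\hat\brho_{j-1}-\Pi_{j-1}\hat\brho_j\in N_{j-1},\qquad p^T=\hat\sigma_{j-1}^T-\Pi_{j-1}\hat\sigma_j^T\in W_{j-1}(T).
\]

The two halves of an edge $e$ lie in the same cells as $e$. Therefore $\lambda_e(\br)=\lambda_e(\br_j^{T(e)})$. Since $T(e)$ has the largest coefficient around $e$, Lemma~\ref{lem:helm} gives
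\begin{equation}\label{eq:r}
h_j^{-2}\|(\alpha+h_j^2)^{1/2}\br\|^2\le C\epsilon_j^2 .
\end{equation}
Let $T_1$ and $T_2$ be the largest cells in the $(j-1)$-cluster and in the $j$-cluster of $T$ at $x$, respectively. Both belong to that $j$-cluster, and
\[
p^T(x)=q_j^{T_1}(x)+\sigma_j^{T_1}(x)-\sigma_j^{T_2}(x).
\]
Lemma~\ref{lem:helm} and \eqref{eq:cluster} give
\begin{equation}\label{eq:p}
h_j\sum_{T\text{ stiff}}\ \sum_{x\in T}p^T(x)^2\le C(\epsilon_j^2+\cJ_j).
\end{equation}
The value $p^T(x)$ depends only on the $(j-1)$-cluster of $T$ at $x$. It is zero if that cluster contains an exterior cell.

If $x$ is not a vertex of $\cT_0$, any two cells containing $x$ are neighbors, so there is at most one cluster. For such $x$ put $p(x)=p^T(x)$ if $x$ lies in a stiff cell $T$. Put $p(x)=0$ at all other vertices. Then $p\in W_{j-1}$.

For a vertex $V$ of $\cT_0$, define $\bxi_V\in Z_{j-1}^V$ by $\lambda_e(\bxi_V)=p^T(V)\lambda_e(\nabla\psi_V)$ if the edge $e\ni V$ lies in a stiff cell $T$, and by $\lambda_e(\bxi_V)=0$ otherwise. As in Step 1, this value does not depend on $T$, and it vanishes on boundary edges. On a stiff cell $T\ni V$ we have $\bxi_V=p^T(V)\nabla\psi_V$, which has no curl. On the other cells $\alpha<h_{j-1}^2$. Consequently
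\begin{equation}\label{eq:xi}
\|\bxi_V\|_a^2\le Ch_j\sum_{T\ni V\text{ stiff}}p^T(V)^2 .
\end{equation}
If $V\notin\cV_0$, at least two exterior cells contain $V$. A cell at $V$ is a neighbor of every other cell at $V$ except the opposite one. So every cluster at $V$ contains an exterior cell, and $\bxi_V=0$.

The remainder $\br'=\Pi_{j-1}\bv_j-\br-\nabla p-\sum_{V\in\cV_0}\bxi_V\in N_{j-1}$ vanishes on all stiff cells. Hence
\[
h_{j-1}^{-2}\|(\alpha+h_{j-1}^2)^{1/2}\br'\|^2\le2\|\br'\|^2\le C\big(\|\bv_j\|^2+\epsilon_j^2+\cJ_j\big)
\]
by \eqref{eq:r}--\eqref{eq:xi}. The splitting $\Pi_{j-1}\bv_j=(\br+\br')+\nabla p+\sum_V\bxi_V$ now proves \eqref{eq:goal}.
\end{proof}

For the dependence on $m$ we need a substitute for elliptic regularity. We derive it from Lemma~\ref{lem:stable} by the polynomial approximation argument of Demko, Moss and Smith \cite{DMS}. Define Hilbert norms on $N_j$ by $[\bv]_0=\|\bv\|_a$ and
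\[
[\bv]_j^2=|\bv|_j^2+\sum_{i=0}^{j-1}2^{(j-i)/2}\|P_i\bv\|_a^2\qquad(j\ge1).
\]

\begin{lem}\label{lem:decay}
Let $0\le n\le k$, and let $\bw\in N_n$ satisfy $P_{n-1}\bw=0$. Then $\bw=\sum_{i=0}^n\bw^{(i)}$ with $\bw^{(i)}\in N_i$ and
\[
[\bw^{(i)}]_i\le C\Lambda_k^{1/2}\theta^{\,n-i}\|\bw\|_a,\qquad\theta=\exp(-c/\sqrt{\Lambda_k}).
\]
\end{lem}
\begin{proof}
The case $n=0$ is trivial. Give $\mathcal H=N_0\times\dots\times N_n$ the norm $(\sum_i[\,\cdot\,]_i^2)^{1/2}$. Let $\mathcal S:\mathcal H\to(N_n,a)$ add the components, and put $G=\mathcal S^*\mathcal S$. The definition of the norms gives
\[
|a(\bv,\bv')|\le C2^{-|i-j|/4}[\bv]_i[\bv']_j\qquad(\bv\in N_i,\ \bv'\in N_j).
\]
Hence $\|G\|\le C$ and $\|YGY^{-1}\|\le C$, where $Y=\operatorname{diag}(2^{(n-i)/8})$.

Apply Lemma~\ref{lem:stable} with $n$ in place of $k$ to any $\bu\in N_n$, and let $i<j$. In \eqref{eq:vj}, the field $\bd_j^T$ is $a_T$-orthogonal to $N_i(T)$. The support of $\bg_j-\bg_{j-1}$ occupies a fraction at most $C2^{i-j}$ of each element of $\cT_i$, and members of $N_i$ are polynomials on these elements. Therefore
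\[
\|P_i\bv_j\|_a\le C2^{-(j-i)/2}\|\bg_j-\bg_{j-1}\|_a .
\]
Also $\|\bu_0\|_a\le\|\bu\|_a+\|\bg_0\|_a$ and $\Lambda_n\le\Lambda_k$. So $\bu$ has a preimage under $\mathcal S$ of norm at most $C\Lambda_k^{1/2}\|\bu\|_a$. The nonzero spectrum of $G$ thus lies in an interval $[c/\Lambda_k,C]$, and we may take $c\le C/2$.

Let $\omega=(\bw^{(i)})_i$ be the preimage of $\bw$ of least norm. Then $\omega\perp\ker G$. Since $P_{n-1}\bw=0$, only the last component of $G\omega=\mathcal S^*\bw$ is nonzero, so $YG\omega=G\omega$. Let $p$ be the Chebyshev polynomial of degree $\nu$ for the above interval, normalized by $p(0)=1$. Its modulus on the interval is at most $2\exp(-c\nu/\sqrt{\Lambda_k})$, and the moduli of its coefficients add up to at most $C^{\nu}$. With $\tilde p(t)=(1-p(t))/t$ we have
\[
\omega=p(G)\omega+Y^{-1}\tilde p(YGY^{-1})\,G\omega .
\]
It follows that
\[
[\bw^{(i)}]_i\le\big(2\exp(-c\nu/\sqrt{\Lambda_k})+C^{\nu+1}2^{-(n-i)/8}\big)\|\omega\|_{\mathcal H}.
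\]
Choose $\nu=\lfloor c'(n-i)\rfloor$ with a sufficiently small constant $c'$.
\end{proof}

\subsection{Convergence analysis of the V--cycle multigrid algorithms}
The error operators satisfy $E_0=0$ and $E_k=R_k^m(I-P_{k-1}+E_{k-1}P_{k-1})R_k^m$. Put $R_0=0$ and $Q_j=I-R_j^m$ on $N_j$. By induction,
\begin{equation}\label{eq:product}
E_k=FF^*,\qquad F=(I-Q_kP_k)\cdots(I-Q_0P_0),
\end{equation}
where the adjoint refers to $a$. The next lemma is a consequence of the identity of Xu and Zikatanov \cite{XZ}. We give a direct proof.

\begin{lem}\label{lem:xz}
Suppose that for every $\bu\in N_k$ there are $\bu_j\in N_j$ with $\bu_k=\bu$ such that, with $\bv_j=\bu_j-\bu_{j-1}$,
\[
2\sum_{j=0}^k\|P_j\bu-\bu_j\|_a^2+\frac1m\sum_{j=1}^k\langle M_j\bv_j,\bv_j\rangle\le c_0\|\bu\|_a^2 .
\]
Then $\|E_k\|_a\le c_0/(c_0+1)$.
\end{lem}
\begin{proof}
Put $\bv_0=\bu_0$ and $\be_j=P_j\bu-\bu_j$. The operator $\bar Q_j=I-R_j^{2m}$ is positive definite on $N_j$; write $\|\bv\|_{*,j}^2=a(\bar Q_j^{-1}\bv,\bv)$. Let $\bz_{-1}=\bu$, $\by_j=P_j\bz_{j-1}$ and $\bz_j=\bz_{j-1}-Q_j\by_j$. Then $\bz_k=F\bu$, and
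\[
\|\bu\|_a^2-\|F\bu\|_a^2=\sum_ja(\bar Q_j\by_j,\by_j).
\]
Testing $\bu=\bz_{j-1}+\sum_{i<j}Q_i\by_i$ with $\bv_j$ and summing over $j$ gives
\begin{equation}\label{eq:xz}
\|\bu\|_a^2=\sum_ja(\by_j,\bv_j+Q_j\be_j).
\end{equation}
Expanding the squares shows that
\[
\|\bv_j+Q_j\be_j\|_{*,j}^2=\|\bv_j\|_a^2+2a(\bv_j,\bu-\bu_j)+\|R_j^m\bv_j-Q_j\be_j\|_{*,j}^2 .
\]
The first two terms on the right telescope, with sum $\|\bu\|_a^2$. For $0\le t<1$ we have $(1-t^m)^2\le1-t^{2m}$ and $2m(1-t)t^{2m}\le1-t^{2m}$. So the last term is at most $2\|\be_j\|_a^2+m^{-1}\langle M_j\bv_j,\bv_j\rangle$, with the second summand absent for $j=0$. The Cauchy--Schwarz inequality in \eqref{eq:xz} now gives
\[
\|\bu\|_a^2\le(1+c_0)\big(\|\bu\|_a^2-\|F\bu\|_a^2\big).
\]
Since $\|E_k\|_a=\|F\|_a^2$, the lemma follows.
\end{proof}

Let $\Theta$ be the smallest number, not less than one, such that $|\bv|_0^2\le\Theta\|\bv\|_a^2$ on $N_0$. We can now state the main result.

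\begin{thm}\label{thm:main}
Let $\cT_0$ be any finite set of cells satisfying \eqref{eq:G}, and let $\alpha_T>0$, $T\in\cT_0$, be arbitrary. Use the vertex-based or the corrected edge-based smoother of Section~\ref{sec:smoothers}. Then, for all $k,m\ge1$,
\begin{align}
\|E_k\|_a&\le\frac{C\Lambda_k}{C\Lambda_k+1},\label{eq:mainA}\\
\|E_k\|_a&\le C\Lambda_k^3\Big(\frac{\Theta}{m}\Big)^{c/\sqrt{\Lambda_k}},\label{eq:mainB}
\end{align}
where $C$ and $c$ depend only on $\gamma$ and $\eta$. If $\Omega$ is a box and $\alpha$ is constant, then also $\|E_k\|_a\le C'/(C'+2m)$ with $C'$ independent of $\alpha$, $k$ and $m$.
\end{thm}
\begin{proof}
Take the $\bu_j$ of Lemma~\ref{lem:stable}. For $\bv\in N_j$ we have $a(\bu-\bu_j,\bv)=-a(\bg_j,\bv)$, so $\|P_j\bu-\bu_j\|_a\le\|\bg_j\|_a$. By \eqref{eq:stable} and Lemma~\ref{lem:smoother}, Lemma~\ref{lem:xz} applies with $c_0=C\Lambda_k$. This proves \eqref{eq:mainA}.

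For \eqref{eq:mainB}, split each $\bw_n=(P_n-P_{n-1})\bu$ by Lemma~\ref{lem:decay}, and set $\bw_n^{(i)}=0$ for $i<0$. Fix an integer $L\ge1$, and this time choose
\[
\bu_j=P_j\bu+\sum_{n>j}\ \sum_{i\le j-L}\bw_n^{(i)} .
\]
Then $\bu_k=\bu$ and
\[
\bu_j-\bu_{j-1}=\sum_{i=j-L}^j\bw_j^{(i)}+\sum_{n>j}\bw_n^{(j-L)} .
\]
By Lemma~\ref{lem:twolevel}, $|\bv|_j\le C_1^{j-i}\Theta^{1/2}[\bv]_i$ for $\bv\in N_i$ and $0\le i\le j$. Also $(1-\theta)^{-1}\le C\Lambda_k^{1/2}$. Hence
\begin{align*}
\|P_j\bu-\bu_j\|_a&\le C\Lambda_k\theta^L\sum_{n>j}\theta^{\,n-j}\|\bw_n\|_a,\\
|\bu_j-\bu_{j-1}|_j&\le CC_1^L(\Theta\Lambda_k)^{1/2}\sum_{n\ge j}\theta^{\,n-j}\|\bw_n\|_a .
\end{align*}
Since $\sum_n\|\bw_n\|_a^2=\|\bu\|_a^2$, Young's inequality and Lemmas~\ref{lem:smoother} and~\ref{lem:xz} give
\[
\|E_k\|_a\le C\Lambda_k^3\big(\theta^{2L}+C_1^{2L}\Theta/m\big).
\]
If $m/\Theta\ge C_1^4$, take the largest $L$ with $C_1^{4L}\le m/\Theta$ to obtain \eqref{eq:mainB}. Otherwise \eqref{eq:mainB} follows from $\|E_k\|_a\le1$.

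Finally, let $\Omega$ be a box and $\alpha$ constant. The decomposition of \cite{AFW}, in the form stated in \cite[Lemma 2]{Oh}, gives $\bw_j=\br+\nabla q$ for $j\ge1$, with $\br\in N_j$, $q\in W_j$ and
\[
\|\br\|\le\|\bw_j\|,\qquad\alpha\|\br\|^2+\|q\|^2\le C'h_j^2\|\bw_j\|_a^2 .
\]
Thus $|\bw_j|_j^2\le(1+C')\|\bw_j\|_a^2$. Lemma~\ref{lem:xz} with $\bu_j=P_j\bu$ proves the last claim, after a change of $C'$. For the vertex-based smoother this claim is the result of \cite{Oh}.
\end{proof}

\begin{rem}
The choice $\br=\bv$ in \eqref{eq:norm} shows that $\Theta\le1+h_0^{-2}\max_\Omega\alpha$. Suppose that $\partial\Omega$ is connected. A curl free field in $N_0$, extended by zero, has a potential on $\mathbb R^3$ that is constant on $\partial\Omega$, so the field lies in $\nabla W_0$. The $L^2$-orthogonal splitting $\bv=\br+\nabla q$ in $N_0$ then satisfies $\|\br\|\le C(\cT_0)\|\CURL\bv\|$ and $\|q\|\le C(\cT_0)\|\bv\|$. Hence $\Theta\le C(\cT_0)\max_\Omega\alpha/\min_\Omega\alpha$. For constant $\alpha$ on such a domain, $\|E_k\|_a\le C(\cT_0,\eta)\,m^{-c}$ uniformly in $\alpha$ and $k$.
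\end{rem}

\section{Lower bounds}\label{sec:lower}
For a linear functional $\cL$ on $N_k$ and a subspace $X$, let $\|\cL\|_X$ be the norm of $\cL$ on $(X,\|\cdot\|_a)$. The following lemma is a dual form of the usual comparison between multiplicative and additive methods; cf.\ \cite{Zik}.

\begin{lem}\label{lem:dual}
Let the $\cX_j$ be any families of local spaces, and let $0<\eta\le1$ be such that $R_j\ge0$ for all $j$. Then, for all $\cL$ and all $\bu\in N_k$,
\[
(1-\|E_k\|_a)\,\cL(\bu)^2\le4m\|\bu\|_a^2\Big(\|\cL\|_{N_0}^2+\sum_{j=1}^k\sum_{X\in\cX_j}\|\cL\|_X^2\Big).
\]
\end{lem}
\begin{proof}
Write $\cL=a(\bz,\cdot)$ with $\bz\in N_k$, and put $\delta=a(\bz-E_k\bz,\bz)$. The left side is at most $\delta\|\bu\|_a^2$. By \eqref{eq:product}, $E_k$ is a product of factors $I-B_\nu$, where $0\le B_\nu\le I$ and each $Q_jP_j$ occurs twice among the $B_\nu$. Let $\bz_0=\bz$ and $\bz_\nu=(I-B_\nu)\bz_{\nu-1}$. Then
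\[
\sum_\nu a(B_\nu\bz_{\nu-1},\bz_{\nu-1})\le\|\bz\|_a^2-\|E_k\bz\|_a^2\le2\delta .
\]
The Cauchy--Schwarz inequality in $\delta=\sum_\nu a(B_\nu\bz_{\nu-1},\bz)$ gives $\delta\le4\sum_ja(Q_jP_j\bz,\bz)$. It remains to use $Q_j\le m(I-R_j)$ and $a(P_X\bz,\bz)=\|\cL\|_X^2$.
\end{proof}

We first show that, for fixed $m$, estimate \eqref{eq:mainA} is sharp for each individual coefficient.

\begin{thm}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, $1-\|E_k\|_a\le Cm/\Lambda_k$ for all $k,m\ge1$.
\end{thm}
\begin{proof}
We may assume $\Lambda_k\ge16$. Let the pair $T,T'$ attain the maximum in \eqref{eq:Lambda}, with $\tau=\alpha_T\le\alpha_{T'}$. Put $\tau'=\alpha^c_{TT'}$ and $\ell=\ell_{TT'}\ge4$. Since $\tau'<\tau<\infty$, only $T'$ can be exterior among the four cells around $T\cap T'$.

We shall use Lemma~\ref{lem:dual}, and only the supports of the local spaces will matter. Rescale so that $h_0=1$, and map the grid to the unit grid by a piecewise affine change of each coordinate. Transforming fields as gradients preserves the finite element spaces and changes $a$ by factors depending only on $\gamma$. So we may assume that $h_j=2^{-j}$, $T=[0,1]^3$ and $T'=[-1,0]^2\times[0,1]$. Put $L=\lfloor\ell/2\rfloor-1\ge\ell/5$ and $n=k-2L$. Then $n\ge2$ and $h_n^2\le\tau$.

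\emph{The test field.} In the $(x_1,x_2)$ plane, let $\varphi_l$ be the bilinear hat function of level $l$ at the origin. Let $\zeta_l$ be the piecewise bilinear function of level $l+1$ that equals $\varphi_l-\varphi_{l+1}$ at the nodes of the closed first quadrant and vanishes at all other nodes. It is nonnegative, and it vanishes on the third quadrant. Put
\[
p=\sum_{l=n}^{k-1}c_l\zeta_l,\qquad c_l=\min\{l-n,\,k-l\}.
\]
Let $\bu=(0,0,p)$ for $0<x_3<1$, and $\bu=0$ elsewhere. Then $\bu\in N_k$.

The function $p$ is supported in $|x|_\infty\le h_n$, and its $L^2$ norm is at most $C\sum_l(l-n)h_l\le Ch_n$. On the first quadrant $p=\sum_{l=n+1}^k(c_l-c_{l-1})\varphi_l$ has coefficients $\pm1$, so $|\nabla p|\le C/\max\{|x|_\infty,h_k\}$ there. On the other quadrants this bound holds with an extra factor $L$. Therefore
\begin{equation}\label{eq:energy}
\|\bu\|_a^2\le C(\tau L+\tau'L^3).
\end{equation}

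\emph{The functional.} The rectangle $\Sigma=[-1,1]\times\{0\}\times[0,1]$ is the union of a face of $T$ and a face of $T'$. Let $\chi$ be the hat function of height one on $[1/4,3/4]$. Put
\[
\mu_l=\varphi_l(x_1,0)\chi(x_3),\qquad\mu=\sum_{l=n}^{k-1}\mu_l,\qquad\cL(\bv)=\int_\Sigma\mu\,(\CURL\bv)_2 .
\]
Since $(\CURL\bu)_2=-\partial_1p$, we have $\cL(\bu)=\int_\Sigma p\,\partial_1\mu$. For $0<x_1<h_l$ we have $-\partial_1\mu\ge\chi/h_l$. The function $\zeta_l(\cdot,0)$ is supported in $[0,h_l]$ and has integral $h_l/4$. Hence
\begin{equation}\label{eq:value}
|\cL(\bu)|\ge\frac1{16}\sum_lc_l=\frac{L^2}{16}.
\end{equation}

For $\bv\in N_j$, an inverse inequality on $T$ and $T'$ gives
\[
\|(\CURL\bv)_2\|_\Sigma^2\le C(\tau h_j)^{-1}\|\bv\|_a^2 .
\]
Moreover, $\|\mu_l\|_\Sigma\le Ch_l^{1/2}$ and $\|\nabla\mu_l\|_\Sigma\le Ch_l^{-1/2}$. In particular, $N_0$ and the levels $j\le4$ contribute at most $C/\tau$ to the sum in Lemma~\ref{lem:dual}.

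Let $j\ge5$. Each $X\in\cX_j$ is supported in a cube of side $4h_j\le1/8$, and these cubes have bounded overlap. If such a cube meets the support of $\mu$, it cuts the plane $x_2=0$ in a square inside $\Sigma$. By Stokes' theorem, $(\CURL\bv)_2$ has mean zero on this square for $\bv\in X$. We apply Poincar\'e's inequality on the square to $\sum_{l\le j}\mu_l$, estimate the rest of $\mu$ in $L^2$, and obtain
\[
\sum_{X\in\cX_j}\|\cL\|_X^2\le\frac{C}{\tau h_j}\Big(\sum_{l\le j}h_j\|\nabla\mu_l\|_\Sigma+\sum_{l>j}\|\mu_l\|_\Sigma\Big)^2\le\frac C\tau\Big(\sum_{l=n}^{k-1}2^{-|j-l|/2}\Big)^2 .
\]
The sum over all levels is at most $CL/\tau$. With \eqref{eq:energy} and \eqref{eq:value}, Lemma~\ref{lem:dual} gives
\[
1-\|E_k\|_a\le Cm\big(L^{-2}+\tau'/\tau\big)\le Cm/\Lambda_k .\qedhere
\]
\end{proof}

Next we show that the spaces $Z_j^V$ cannot be dropped from the edge-based smoother.

\begin{thm}\label{thm:edge}
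Let $\Omega$ be a box, let $\alpha$ be constant, and let $\cT_0$ have an interior vertex. For the edge-based smoother of \cite{Oh}, which uses only the spaces $N_j^K$ and $N_j^E$ with $0<\eta\le1/12$,
\[
1-\|E_k\|_a\le C(\cT_0)\,m\,(1+k/\alpha)\,2^{-k}.
\]
\end{thm}
\begin{proof}
In this proof constants depend on $\cT_0$. Let $V$ be an interior vertex of $\cT_0$, and let $\Gamma$ be a segment of a grid line from $\partial\Omega$ to $V$. Put $\cL(\bv)=\int_\Gamma\bv\cdot\bm t\,ds$ and $\bu=\nabla\psi_V$, with $\psi_V$ of level $k$. Then $\cL(\bu)=1$, $\|\bu\|_a^2\le C2^{-k}$ and $\|\cL\|_{N_0}\le C$.

The functional vanishes on all interior spaces, and on $N_j^E$ unless $E\subset\Gamma$. Let $E\subset\Gamma$ and $\bv\in N_j^E$, and take a face of $\cT_{j-1}$ containing $E$. The tangential component of $\bv$ vanishes on its other three edges. So, up to sign, $\cL(\bv)$ is the flux of $\CURL\bv$ through that face, and
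\[
\cL(\bv)^2\le Ch_j\|\CURL\bv\|^2\le Ch_j\alpha^{-1}\|\bv\|_a^2 .
\]
There are at most $C/h_j$ such edges. Each level thus contributes at most $C/\alpha$ in Lemma~\ref{lem:dual}, and the theorem follows.
\end{proof}

Thus the edge-based case of \cite[Theorem 10]{Oh} fails for every fixed $\alpha$ and $m$. The proof of \cite[Lemma 4]{Oh} uses that $\lambda_E(\bw)=0$ on coarse edges whenever $P_{j-1}\bw=0$. That property characterizes the kernel of $\Pi_{j-1}$, which differs from the kernel of $P_{j-1}$. Theorem~\ref{thm:edge} is consistent with \cite[Table 1]{Oh}, where the contraction numbers for $\alpha=m=1$ and $k=1,\dots,4$ are $0.907$, $0.944$, $0.970$ and $0.981$.

\begin{rem}\label{rem:hybrid}
Estimate \eqref{eq:mainA} fails for the additive hybrid smoother, whose local spaces are spanned by the individual $\phi_e$ and $\nabla\psi_x$, damped so that $R_j\ge0$. Divide $\Omega=(-1,1)^3$ into eight unit cubes. Let $\alpha=\tau\ge1$ on $T=[0,1]^3$ and $T'=[-1,0]^3$, and $\alpha=h_k^2$ elsewhere. Then $\Lambda_k=1$. Let $V$ be the origin, and let $\bu\in Z_k^V$ equal $\nabla\psi_V$ on $T$ and zero on $T'$. Then $\|\bu\|_a^2\le Ch_k$.

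Let $\cL(\bv)$ be the mean, over $y\in T$ and $y'\in T'$, of the line integral of $\bv$ along the polygon $y',V,y$. Then $|\cL(\bu)|\ge7/8$, $\|\cL\|_{N_0}\le C$ and $\cL(\nabla q)=\int_Tq-\int_{T'}q$. So the gradients of level $j$ contribute at most $Ch_j^2$ in Lemma~\ref{lem:dual}. For each edge, either $\cL(\phi_e)=0$ or $\|\phi_e\|_a\to\infty$ as $\tau\to\infty$. Hence $1-\|E_k\|_a\le Cm2^{-k}$ for all sufficiently large $\tau$.
\end{rem}

\section{Concluding remarks}\label{sec:end}
For a fixed number of smoothing steps, \eqref{eq:twosided} determines the convergence rate of both V--cycles up to constants, for every cellwise constant $\alpha$ and every union of cells satisfying \eqref{eq:G}. Checkerboard edges are the only source of deterioration.

Several questions remain. We have kept the coefficient of the zero order term constant, and we have treated only lowest order elements on uniformly refined tensor product grids. We do not claim that the dependence on $m$ in \eqref{eq:mainB} or in Theorem~\ref{thm:lower} is optimal. It would be interesting to find the analogue of $\Lambda_k$ when both coefficients jump.

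\end{document}
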